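# Exact Convex Relaxation of Optimal Power Flow in Tree Networks Under a Sharp Bound on the Linearization Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the second-order-cone relaxation of optimal power flow on a tree with resistive–inductive lines and no upper bounds on the voltage. For given loads, we prove that the relaxation is exact if some point satisfying the relaxed equations has voltages within an explicit tolerance of the linearized model. The tolerance depends only on the impedances and on a lower bound for the voltages of that point. No assumption is made on the direction of power flow or the ordering of the resistance to reactance ratios. Consequently, for every such tree and every set of loads, the relaxation becomes exact once at most one linear inequality per line is added to both problems. The tolerance is optimal in the worst case: if it is multiplied by any constant larger than one, it admits feeders with two line types on which the relaxation has a gap and optimal power flow is NP-hard.

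## I. INTRODUCTION

Optimal power flow (OPF) chooses the loads and generation of a network so that power loss or cost is smallest and the physical and operating constraints are met. On a tree, the branch flow model [3] has one nonconvex equation per line. Replacing these equations by inequalities gives a second-order-cone relaxation (SOCR) [4], which is called exact if all of its solutions solve OPF.

The SOCR is exact if loads may be increased without bound [4]. For bounded loads and no upper bounds on the voltage, Gan, Li, Topcu, and Low [1] proved exactness in four cases. Each case forbids reverse real flow or orders the $r/x$ ratios in one direction, and also forbids reverse reactive flow or orders the ratios in the other direction. Their later paper [2] admits limited reverse flows through a matrix-product condition, C1. It also enforces voltage upper bounds by imposing them on the linearized voltages. Huang et al. [5] allow reverse flow that is only real or only reactive. Nick et al. [6] treat shunts and current limits through an augmented relaxation, whose matrix conditions were recently weakened by Liu and Paolone [7]. Dai [8] certifies exactness line by line from a stability condition and sign conditions on the flows, and combines this with dispatchable regions.

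In this paper we replace the conditions on reverse flows and $r/x$ ordering by a bound on the *linearization error*, which is the amount by which the linearized model overestimates the squared voltage. Assuming that there are no voltage upper bounds, we prove the following.

- (1) For given loads, the SOCR is exact if one relaxed flow has an error below an explicit tolerance (Theorem 1). The theorem contains the four conditions of [1], and it allows C1 to be used in place of the error bound on any line.
- (2) If the error bound is imposed as a linear constraint on both problems, the relaxation is exact for every tree and every load set (Corollary 1).
- (3) For a convex load set, the unmodified SOCR is exact whenever some solution of OPF has an error below the tolerance (Corollary 2).
- (4) In the modified OPF of [2], condition C1 can be deleted if the voltage band is narrower than the tolerance (Corollary 3).
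- (5) The tolerance cannot be multiplied by any constant larger than one. Beyond it, OPF with fixed loads is NP-hard (Theorem 2).

We do not treat binding voltage upper bounds, shunts, or current limits, so the results of [5]–[8] are not subsumed.

Several ideas come from earlier work. Proving that the cone multipliers are positive is the method of [1], and it is used line by line in [8]. Adding linear constraints to gain exactness is due to [2]. For uniform $r/x$, Dvijotham, Mallada, and Simpson-Porco [9] showed that a highest-voltage solution exists whenever any solution does. Lehmann, Grastien, and Van Hentenryck [10] proved NP-hardness on trees by encoding a number problem on a star with fixed voltage magnitudes. Our reduction also uses a star, but has only lower bounds on the voltage. The main new step is to control the argument of the complex nodal price along a path by the linearization error.

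Section II states the problems, Section III gives the results, and Section IV applies them to a 47-bus feeder. The longer proofs are in the Appendix.

## II. THE OPTIMAL POWER FLOW PROBLEM AND ITS CONVEX RELAXATION

### A. Notation

The network is a tree on buses $0,\dots,N$, rooted at the substation $0$. Bus $j\ne0$ has parent $j^-$, and line $j$ joins $j^-$ to $j$. Let $\mathcal P_i$ be the set of lines on the path from $0$ to $i$, let $\mathcal T_j$ consist of $j$ and its descendants, and let $h\wedge i$ be the last common bus of the paths to $h$ and $i$.

Line $j$ has impedance $z_j=r_j+\mathbf i x_j$, with $r_j>0$ and $x_j\ge0$, and angle $\theta_j=\arg z_j\in[0,\pi/2)$. Its sending-end power is $S_j=P_j+\mathbf iQ_j$ and its squared current is $\ell_j$. Bus $j$ has load $s_j=p_j+\mathbf iq_j$, with generation counted as negative load, and squared voltage $v_j$. The value $v_0>0$ is fixed.

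We write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. The relations $\succeq$ and $\succ$ are componentwise, and a complex number has two components. Put
$$Z_i=\sum_{j\in\mathcal P_i}z_j,\qquad c_j=|Z_j|^2-|Z_{j^-}|^2=|z_j|^2+2\langle Z_{j^-},z_j\rangle>0 .$$

### B. The Optimal Power Flow Problem

The branch flow equations are, for $j=1,\dots,N$,
$$S_j=s_j+z_j\ell_j+\sum_{k:\,k^-=j}S_k,\tag{1}$$
$$v_j=v_{j^-}-2\langle z_j,S_j\rangle+|z_j|^2\ell_j,\tag{2}$$
$$\ell_j=|S_j|^2/v_{j^-}.\tag{3}$$
Write $w=(S,\ell,v)$, and let $L(w)=\sum_jr_j\ell_j$ be the loss. Given $\underline v\succ0$ and an arbitrary set $\mathcal S\subseteq\mathbb C^N$ of loads, we consider

**OPF:** $\quad\min_{s,w}L(w)\quad$ s.t. (1)–(3), $\ v\succeq\underline v$, $\ s\in\mathcal S$.

*Remark 1:* Corollaries 1 and 3 hold, with the same proofs, for any objective $f(L,s)$ that is strictly increasing in $L$. This includes the generation costs of [2].

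### C. Second-Order-Cone Relaxation

Problem **SOCR** is OPF with (3) replaced by
$$\ell_j\ge|S_j|^2/v_{j^-}.\tag{4}$$
It is *exact* if each of its solutions satisfies (3). We write OPF$(s)$ and SOCR$(s)$ when $\mathcal S=\{s\}$.

For given $s$, a *relaxed flow* is a point $w$ with $v\succ0$ that satisfies (1), (2), and (4). It is a *power flow* if it also satisfies (3). Neither notion involves $\underline v$.

Setting $\ell=0$ in (1)–(2) gives the linearized model
$$S_j^{\rm lin}=P_j^{\rm lin}+\mathbf iQ_j^{\rm lin}=\sum_{h\in\mathcal T_j}s_h,\qquad v_i^{\rm lin}=v_0-2\sum_{j\in\mathcal P_i}\langle z_j,S_j^{\rm lin}\rangle .$$
Summing (1) over a subtree and (2) over a path shows that every relaxed flow satisfies
$$S_j-S_j^{\rm lin}=\sum_{h\in\mathcal T_j}z_h\ell_h,\tag{5}$$
$$v_i^{\rm lin}-v_i=\sum_{j\in\mathcal P_i}c_j\ell_j+2\sum_{h\notin\mathcal P_i}\langle Z_{h\wedge i},z_h\rangle\ell_h.\tag{6}$$
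Every term on the right of (5) and (6) is $\succeq0$. The quantity (6) is the *linearization error* at bus $i$.

## III. EXACTNESS OF SOCR

Let $G(\phi)=\operatorname{arsinh}(\tan\phi)$ for $0\le\phi<\pi/2$, and $G(\phi)=\infty$ for $\phi\ge\pi/2$. On $[0,\pi/2)$ this function is increasing and convex.

Consider a line $k$ with $i=k^-\ne0$. Let $\alpha_i$ and $\beta_i$ be the smallest and largest of the angles $\theta_j$, $j\in\mathcal P_i$, and define the positive numbers
$$\gamma_k^P=G\!\left(\tfrac\pi2+\theta_k-\beta_i\right),\qquad \gamma_k^Q=G\!\left(\tfrac\pi2-\theta_k+\alpha_i\right)-G(\alpha_i).$$
For a vector $b\succ0$, with $b_0:=v_0$, put
$$\Lambda_i(b)=\sum_{j\in\mathcal P_i}\frac{|z_j|^2}{c_j\,b_{j^-}},\qquad \epsilon_k^P(b)=\frac{(\gamma_k^P)^2}{4\Lambda_i(b)},\qquad \epsilon_k^Q(b)=\frac{(\gamma_k^Q)^2}{4\Lambda_i(b)}.$$
The *tolerance* of line $k$ is $\epsilon_k(b)=\min\{\epsilon_k^P(b),\epsilon_k^Q(b)\}\in(0,\infty]$. It does not depend on the loads. Lines that leave the substation need no condition, and we give them infinite tolerance.

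**Theorem 1:** *Fix $s$. Suppose that there are a relaxed flow $\hat w$ and a vector $b$, with $0\prec b\preceq\hat v$, such that every line $k$ with $i=k^-\neq0$ satisfies at least one of the following conditions.*

- *(i) For some $R_j\in\mathbb C$ with $R_j\succeq0$ and $R_j\succeq-S_j^{\rm lin}$, the recursion*
$$d_i=z_k,\qquad d_{j^-}=d_j-\frac{2\langle R_j,d_j\rangle}{b_j}\,z_j\quad(j\in\mathcal P_i)$$
*gives $\operatorname{Re}d_j>0$ and $\operatorname{Im}d_j\ge0$ for all $j\in\mathcal P_i\cup\{0\}$.*
- *(ii) $P_j^{\rm lin}\ge0$ for $j\in\mathcal P_i$, and $v_i^{\rm lin}-\hat v_i<\epsilon_k^Q(b)$.*
- *(iii) $Q_j^{\rm lin}\ge0$ for $j\in\mathcal P_i$, and $v_i^{\rm lin}-\hat v_i<\epsilon_k^P(b)$.*
- *(iv) $v_i^{\rm lin}-\hat v_i<\epsilon_k(b)$.*

*Then there is a power flow $w^*$ such that every other relaxed flow $w$ has $L(w)>L(w^*)$ and $v\preceq v^*$. In particular, for every $\underline v$, SOCR$(s)$ is either infeasible or has $w^*$ as its only solution, so it is exact.*

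To recover the earlier results, take $b=\underline v$ and any feasible $\hat w$. Condition (i) is then the part of C1 in [2] that concerns line $k$. It is not new, and we include it so that it can be mixed with the other conditions. With $R=0$ it gives the first condition of [1].

If $r/x$ is non-decreasing away from the substation, then $\theta_k\le\alpha_i$ and $\epsilon_k^Q=\infty$. If $r/x$ is non-increasing, then $\epsilon_k^P=\infty$. Hence the remaining three conditions of [1] are the cases of (ii)–(iv) in which the tolerance is infinite.

Condition (iv) is the main addition. It applies to any arrangement of line types and to flows in any direction. The point $\hat w$ need not be optimal, satisfy (3), or respect the voltage limits. For fixed $b$, the loads at which all lines can satisfy (iv) form a convex set, so a polytope of loads can be certified at its vertices.

**Corollary 1:** *For each line with $\epsilon_k(\underline v)<\infty$, choose $0<\delta_k<\epsilon_k(\underline v)$, and add the linear constraint*
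$$v_{k^-}^{\rm lin}(s)-v_{k^-}\le\delta_k\tag{7}$$
*to both OPF and SOCR. The resulting relaxation is exact, for every tree and every $\mathcal S$.*

*Proof:* Let $(s,w)$ be feasible for the restricted SOCR. Apply Theorem 1 with $\hat w=w$ and $b=\underline v$. Since $v^*\succeq v$, the point $(s,w^*)$ satisfies the voltage bounds and (7). Its loss is smaller unless $w=w^*$. ∎

The same proof allows (7) to be omitted on any line that satisfies (i) with $b=\underline v$ for all $s\in\mathcal S$. It also allows $\epsilon_k^Q$ or $\epsilon_k^P$ to replace $\epsilon_k$ where the sign condition in (ii) or (iii), respectively, holds for all $s\in\mathcal S$. Thus nothing has to be added under the conditions of [1] or under C1.

**Corollary 2:** *Let $\mathcal S$ be convex. If OPF has a solution with $v_{k^-}^{\rm lin}-v_{k^-}<\epsilon_k(\underline v)$ for all $k$, then SOCR has the same optimal value as OPF and is exact.*

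*Proof:* Call this solution $X$, and choose the $\delta_k$ so that $X$ satisfies (7) strictly. By the preceding proof, every feasible point of the restricted SOCR has a loss at least that of some feasible point of OPF. Hence $X$ solves the restricted SOCR. It is therefore a local minimizer of SOCR, and by convexity a global one.

Let $X'$ be another solution of SOCR. Points of the segment $[X,X']$ near $X$ solve the restricted SOCR, so they satisfy (3). The function $\ell_j-|S_j|^2/v_{j^-}$ is concave and nonnegative on the segment and vanishes at an interior point. It therefore vanishes at $X'$. ∎

**Corollary 3:** *Suppose that $v^{\rm lin}(s)\preceq\overline v$ for all $s\in\mathcal S$, and that $\overline v_{k^-}-\underline v_{k^-}<\epsilon_k(\underline v)$ for every line with $k^-\ne0$. Then SOCR is exact, and its solutions satisfy $v\preceq\overline v$.*

*Proof:* Every feasible point satisfies (iv) with $b=\underline v$, and $v\preceq v^{\rm lin}$ by (6). ∎

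The modified OPF of [2] imposes $v^{\rm lin}(s)\preceq\overline v$ and requires C1, which is computed from bounds on the injections. Corollary 3 needs no such bounds.

*Remark 2:* The tolerance shrinks only logarithmically with the length of a feeder. Suppose that the angles on $\mathcal P_i$ differ by at most $\Delta$. Let $D_j=\sum_{h\in\mathcal P_j}|z_h|$, and call the first line of the path $1$. From $c_j\ge|z_j|^2+2|z_j|D_{j^-}\cos\Delta$ and $\ln(1+a)\ge2a/(2+a)$ we get
$$W_i:=\sum_{j\in\mathcal P_i}\frac{|z_j|^2}{c_j}\le1+\frac{\ln(D_i/|z_1|)}{2\cos\Delta}.$$
For example, let $r/x$ be non-decreasing, with all angles within $20^\circ$ of each other and $D_i\le80|z_1|$ on every path. Then $\gamma_k^Q=\infty$, $\gamma_k^P>1.735$, and $W_i<3.335$. For the band $\underline v_i=0.95^2v_0$, $\overline v_i=1.05^2v_0$, this gives $\epsilon_k>0.225\,\underline v_i>\overline v_i-\underline v_i$. On such a network the relaxation of the modified OPF is exact for every load set.

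The next theorem shows that the constant in the tolerance is optimal for every pair of rational line types with different angles.

**Theorem 2:** *Let $\eta>0$. Let $\zeta$ and $\zeta'$ be impedances with rational components and different angles. There is a family of instances of OPF$(s)$ with rational data and the following properties.*

- *(a) Each network is a path $0,1,\dots,n$ of lines with impedance $\zeta$, together with leaves joined to bus $n$ by positive multiples of $\zeta'$. The tolerance is infinite on the path, and every leaf line $k$ satisfies*
$$v_n^{\rm lin}-\underline v_n<(1+\eta)\,\epsilon_k(\underline v).$$
- *(b) SOCR$(s)$ is feasible, and its optimal value $L^*$ is given with the instance. Deciding whether OPF$(s)$ has a feasible point with loss at most $L^*$ is NP-hard.*
- *(c) In the instance with one leaf, no such point exists.*

Thus condition (iv) and Corollaries 1 and 3 become false if $\epsilon_k$ is replaced by $(1+\eta)\epsilon_k$. Unless P = NP, no other polynomial-time method solves all the enlarged problems exactly either. This is a worst-case statement: the instances use bus-dependent lower bounds, the hardness comes from PARTITION, and a particular network may remain exact beyond its tolerance.

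We now prove Theorem 1. For fixed loads, the subtrees at the substation are independent. We may therefore assume that bus $1$ is the only child of bus $0$, so that $L(w)=P_1-\sum_jp_j$. Consider the Lagrangian
$$\begin{aligned}\mathcal L(w)=y_0P_1+\sum_j\Big[&\Big\langle y_j,\ s_j+z_j\ell_j+\sum_{k^-=j}S_k-S_j\Big\rangle+m_j\big(v_j-v_{j^-}+2\langle z_j,S_j\rangle-|z_j|^2\ell_j\big)\\&+\lambda_j\big(|S_j|^2/v_{j^-}-\ell_j\big)-u_jv_j\Big].\end{aligned}$$
Here $y_j\in\mathbb C$ is the price of power at bus $j\ge1$, and $y_0,m_j,\lambda_j,u_j$ are real. The gradient of $\mathcal L$ vanishes at $w$ if and only if, for all $j\ge1$,
$$y_j=y_{j^-}+2\lambda_jS_j/v_{j^-}+2m_jz_j,\tag{8}$$
$$\langle y_j,z_j\rangle=\lambda_j+m_j|z_j|^2,\tag{9}$$
$$m_j=u_j+\sum_{k^-=j}\big(m_k+\lambda_k|S_k|^2/v_j^2\big).\tag{10}$$
Call $\mu=(y_0,y,m,\lambda,u)$ *stationary at $w$* if it solves (8)–(10). Call it *admissible at $w$* if, in addition, $\mu\ne0$, $y_0\ge0$, $\lambda\succeq0$, and $u\succeq0$. Complementary slackness is not part of either definition. The following two lemmas are proved in the Appendix.

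**Lemma 1:** *If a relaxed flow $w$ satisfies the hypothesis of Theorem 1 in place of $\hat w$, then every vector admissible at $w$ has $\lambda\succ0$.*

**Lemma 2:** *Let $\mu$ be stationary at a relaxed flow $w^*$, with $\lambda_j=0$ on each line where $w^*$ violates (3). Then every relaxed flow $w$ satisfies*
$$y_0\big(L(w)-L(w^*)\big)-\sum_ju_j(v_j-v_j^*)=\sum_j\lambda_jF_j,\tag{11}$$
*where*
$$F_j=\Big(\ell_j-\frac{|S_j|^2}{v_{j^-}}\Big)+v_{j^-}\Big|\frac{S_j}{v_{j^-}}-\frac{S_j^*}{v^*_{j^-}}\Big|^2\ge0 .$$
*If $w^*$ satisfies (3) and $F_j=0$ on all lines of $\mathcal P_i$, then $w$ and $w^*$ agree on $\mathcal P_i$.*

*Proof of Theorem 1:* Minimize $L$ over the relaxed flows with $v\succeq\hat v$. This set is closed and nonempty. Its sublevel sets are bounded, because $r\succ0$, $\ell\succeq0$, and $(S,v)$ is an affine function of $\ell$. Hence a minimizer $w^*$ exists. Since $v^*\succeq\hat v$, it satisfies the hypothesis of the theorem with the same $b$.

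We use the Fritz John theorem [11]. At a minimizer of a continuously differentiable problem, it provides a nonzero multiplier vector that makes the Lagrangian stationary, is nonnegative on the objective and the inequalities, and satisfies complementary slackness. No constraint qualification is needed. We obtain a vector $\mu$ admissible at $w^*$. Lemma 1 gives $\lambda\succ0$, so $w^*$ is a power flow.

The vectors stationary at $w^*$ solve $4N$ real linear equations in $5N+1$ unknowns, so they form a space of dimension at least $N+1$. Let $\Pi$ map such a vector to $(y_0,u)\in\mathbb R^{N+1}$.

Suppose first that $\Pi$ is injective. Then it is onto, and $\Pi\mu\ne0$. Given a coordinate unit vector $e$, let $\mu'=\Pi^{-1}e$. On the segment from $\mu$ to $\mu'$, the image under $\Pi$ is nonnegative and nonzero. A first point of this segment at which some $\lambda_j$ vanishes would be admissible, contrary to Lemma 1. Hence $\lambda'\succ0$.

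Now apply Lemma 2 to $\mu'$. The choice of $e$ with $y_0=1$ gives $L(w)\ge L(w^*)$, with equality only for $w=w^*$. The choice with $u_j=1$ gives $v_j\le v_j^*$.

Suppose instead that $\Pi\mu'=0$ for some stationary $\mu'\ne0$. Then $\lambda'\ne0$, since otherwise (10) and (8) would give $\mu'=0$. Choose the sign of $\mu'$ so that $\lambda'$ has a positive entry, and take the largest $\tau$ with $\lambda-\tau\lambda'\succeq0$. The vector $\mu-\tau\mu'$ has the signs required for admissibility, but one of its $\lambda$-entries is zero. By Lemma 1 it is the zero vector, so $\Pi\mu=0$. Lemma 2 applied to $\mu$ then shows that $w^*$ is the only relaxed flow.

In both cases the first assertion holds. If SOCR$(s)$ has a feasible point $w$, then $v^*\succeq v\succeq\underline v$, so $w^*$ is feasible and is the only solution. ∎

## IV. CASE STUDY

We use the 47-bus Southern California Edison feeder in [1, Table II]. We keep its bus numbers, in which bus 1 is the substation, and merge the buses joined by zero impedance. Its $r/x$ ratios are not monotone.

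The smallest ratio is $0.259/0.808$. The definition of $\gamma_k^P$ and the convexity of $G$ give
$$\gamma_k^P,\ \gamma_k^Q\ge\operatorname{arsinh}(0.259/0.808)>0.315 .$$
Among buses that are not leaves, the sum $W_i$ of Remark 2 is largest at bus 21, where it is below $1.42$. Take all entries of $b$ equal to the smallest voltage $\hat v_{\min}\le v_0$ of a relaxed flow. By (iv), SOCR$(s)$ is exact whenever some relaxed flow satisfies
$$\max_i\,(v_i^{\rm lin}-\hat v_i)\le0.017\,\hat v_{\min}.\tag{12}$$

This yields a guarantee that does not depend on where the generators are. Measure impedances in ohms, so that $|Z_i|<1.64$ at all buses. Suppose that $\Sigma:=\sum_j|s_j|\le0.062\,v_0$, where the sum excludes the substation, and put $U=0.885\sqrt{v_0}$. As in the fixed-point approach of [12], consider the map
$$V_j\mapsto\sqrt{v_0}-\sum_hZ_{j\wedge h}\,\overline{s_h/V_h}.$$
It sends the polydisc $|V_j-\sqrt{v_0}|\le0.115\sqrt{v_0}$ into itself. By Brouwer's theorem there is a power flow with $v_j\ge U^2$ and $\ell_j\le\Sigma\sum_{h\in\mathcal T_j}|s_h|/U^2$. By (6), its error is at most
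$$\sum_jc_j\ell_j\le\frac{\Sigma}{U^2}\sum_h|s_h||Z_h|^2\le0.115^2v_0<0.017\,U^2 .$$
Hence (12) holds. At a substation voltage of 12.35 kV, SOCR is therefore exact for all loads and generation whose net apparent powers total at most 9.4 MVA, at any locations and power factors.

For example, inject 9 MW at bus 35, with no other load and with $\underline v_i=0.95^2v_0$. All four conditions of [1] fail. Condition C1 also fails: for line $(35,38)$, the recursion in (i) starts with imaginary part $0.015$ and decreases it by more than $0.016$. Exactness nevertheless follows from (iv).

## V. CONCLUSION

On a tree without voltage upper bounds, the SOCR is exact at every load for which some relaxed flow is within an explicit tolerance of the linearized voltages. Imposing this bound as a linear constraint gives an exact relaxation with no further assumption on the loads or the $r/x$ ratios. In the worst case, the problem becomes NP-hard as soon as the tolerance is enlarged by a constant factor. The best constant for a voltage band that is the same at all buses is not determined here.

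## APPENDIX

### A. Proof of Lemma 1

Let $\mu$ be admissible at $w$. Equation (10), applied from the leaves upward, gives $m\succeq0$. Put
$$\sigma_j=\bar z_jS_j/v_{j^-},\qquad a_j=\langle y_{j^-},z_j\rangle .$$
Equations (8) and (9) give
$$a_j=\lambda_j(1-2\operatorname{Re}\sigma_j)-m_j|z_j|^2.\tag{13}$$
In particular, $a_j>0$ implies $\lambda_j>0$.

We first show that $\lambda_1>0$. Otherwise, (13) and $a_1=y_0r_1\ge0$ give $y_0=m_1=0$. Then (10) gives $m=u=0$ and $\lambda_kS_k=0$ for all $k$. Equation (8) gives $y=0$, and (9) gives $\lambda=0$. This contradicts $\mu\ne0$.

It remains to prove $a_k>0$ for $k\ne1$, which we do by induction on depth. Let $i=k^-$, and assume that $a_j>0$ for $j\in\mathcal P_i\setminus\{1\}$. Then $\lambda_j>0$ on $\mathcal P_i$.

*Line $k$ satisfies (i).* For $j\in\mathcal P_i$, put
$$S_j'=S_j-z_j\ell_j,\qquad m_j'=m_j+\lambda_j\ell_j/v_{j^-},\qquad \tilde y_j=y_{j^-}+m_j'z_j .$$
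By (2) and (13), $\langle\tilde y_j,z_j\rangle=\lambda_jv_j/v_{j^-}>0$. Hence (8) becomes
$$y_j=\tilde y_j+2\langle\tilde y_j,z_j\rangle S_j'/v_j+m_j'z_j .$$
By (5), $S_j'\succeq S_j^{\rm lin}\succeq-R_j$. Since $v_j\ge b_j$ and $d_j,d_{j^-}\succeq0$, we obtain
$$\langle y_j,d_j\rangle\ge\langle\tilde y_j,d_{j^-}\rangle\ge\langle y_{j^-},d_{j^-}\rangle .$$
Chaining these inequalities gives
$$a_k=\langle y_i,d_i\rangle\ge\langle\tilde y_1,d_0\rangle=y_0\operatorname{Re}d_0+m_1'\langle z_1,d_0\rangle .$$
This is positive, because $\tilde y_1\ne0$ means that $y_0$ and $m_1'$ are not both zero.

*Line $k$ satisfies (ii), (iii), or (iv).* By (9), for $j\in\mathcal P_i$ the price $y_j$ has an argument $\psi_j$ with $|\psi_j-\theta_j|<\pi/2$. In particular, $\psi_j\in(-\pi/2,\pi)$. Put $\psi_0=0$. The induction hypothesis gives $|\psi_{j^-}-\theta_j|<\pi/2$ for $j\in\mathcal P_i\setminus\{1\}$, and this also holds for $j=1$. We must prove
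$$\theta_k-\pi/2<\psi_i<\theta_k+\pi/2 .\tag{14}$$
The following estimate limits how far one line can turn the price.

**Lemma 3:** *Let $j\in\mathcal P_i$ and $\varsigma\in\{1,-1\}$. If $\chi\ge0$ and*
$$\varsigma(\psi_{j^-}-\theta_j)\le\chi<\chi':=\varsigma(\psi_j-\theta_j),$$
*then $G(\chi')-G(\chi)\le2|\sigma_j|$.*

*Proof:* Multiply (8) by $\bar z_j$ and take imaginary parts. With (9), this gives
$$(\lambda_j+m_j|z_j|^2)\tan(\psi_j-\theta_j)=a_j\tan(\psi_{j^-}-\theta_j)+2\lambda_j\operatorname{Im}\sigma_j .$$
Put $t=\tan\chi\ge0$. By (13), $0\le a_j\le\lambda_j(1-2\operatorname{Re}\sigma_j)$. Since $\tan\chi'>0$ and $m_j\ge0$, it follows that
$$\tan\chi'\le t-2t\operatorname{Re}\sigma_j+2\varsigma\operatorname{Im}\sigma_j\le t+2|\sigma_j|\sqrt{1+t^2}.$$
As $t=\sinh G(\chi)$, the addition formula bounds the right side by $\sinh(G(\chi)+2|\sigma_j|)$. ∎

Let $\Gamma=2\sum_{j\in\mathcal P_i}|\sigma_j|$. By (4), the Cauchy–Schwarz inequality, and (6),
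$$\Gamma\le2\sum_{j\in\mathcal P_i}|z_j|\sqrt{\ell_j/b_{j^-}}\le2\Big(\Lambda_i(b)\sum_{j\in\mathcal P_i}c_j\ell_j\Big)^{1/2}\le2\sqrt{\Lambda_i(b)\,(v_i^{\rm lin}-v_i)}.\tag{15}$$

*The upper bound in (14).* Under (iii) or (iv), inequality (15) gives $\Gamma<\gamma_k^P$. Put $\chi_j=\max\{\psi_j,\beta_i\}$, so that $0\le\chi_j-\beta_i<\pi/2$. If $\chi_j>\chi_{j^-}$, then $\chi_j=\psi_j$. The convexity of $G$, the inequality $\theta_j\le\beta_i$, and Lemma 3 with $\varsigma=1$ then give
$$G(\chi_j-\beta_i)-G(\chi_{j^-}-\beta_i)\le G(\chi_j-\theta_j)-G(\chi_{j^-}-\theta_j)\le2|\sigma_j| .$$
If $\chi_j\le\chi_{j^-}$, the left side is nonpositive. Summing from $\chi_0=\beta_i$ gives $G(\chi_i-\beta_i)\le\Gamma<\gamma_k^P$. Hence $\psi_i\le\chi_i<\theta_k+\pi/2$.

Under (ii), equation (5) gives $P_j\ge r_j\ell_j\ge0$ on $\mathcal P_i$. By (8),
$$\operatorname{Re}y_i\ge\operatorname{Re}y_1=y_0+2\lambda_1P_1/v_0+2m_1r_1 .$$
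If the right side were zero, then $y_0=m_1=\ell_1=0$. This would give $S_1=0$ and $y_1=0$, contrary to (9). Hence $\psi_i<\pi/2\le\theta_k+\pi/2$.

*The lower bound in (14).* Under (ii) or (iv), $\Gamma<\gamma_k^Q$. Now put $\chi_j=\min\{\psi_j,0\}$, so that $0\le\alpha_i-\chi_j<\pi/2$. If $\chi_j<\chi_{j^-}$, then convexity, the inequality $\theta_j\ge\alpha_i$, and Lemma 3 with $\varsigma=-1$ give
$$G(\alpha_i-\chi_j)-G(\alpha_i-\chi_{j^-})\le G(\theta_j-\chi_j)-G(\theta_j-\chi_{j^-})\le2|\sigma_j| .$$
Otherwise the left side is nonpositive. Summing from $\chi_0=0$ gives $G(\alpha_i-\chi_i)-G(\alpha_i)<\gamma_k^Q$. Hence $\psi_i\ge\chi_i>\theta_k-\pi/2$.

Under (iii), equations (5) and (8) give $\operatorname{Im}y_i\ge0$. Hence $\psi_i\ge0>\theta_k-\pi/2$.

This proves (14) in all three cases, so $a_k>0$. ∎

### B. Proof of Lemma 2

Put $g_j=S_j^*/v^*_{j^-}$. The identity
$$|S|^2/v=|S-gv|^2/v+2\langle g,S\rangle-|g|^2v$$
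expresses $\mathcal L$ as an affine function plus $\sum_j\lambda_j|S_j-g_jv_{j^-}|^2/v_{j^-}$. This sum and its gradient vanish at $w^*$. By stationarity, the affine function is therefore the constant $\mathcal L(w^*)$. Evaluating $\mathcal L(w)-\mathcal L(w^*)$ with (1) and (2) gives (11).

If $F_j=0$, then $S_j=g_jv_{j^-}$ and $\ell_j=|g_j|^2v_{j^-}$. Starting from $v_0$, these relations and (2) determine $w$ along $\mathcal P_i$. The point $w^*$ satisfies the same relations there, so the two agree. ∎

### C. Proof of Theorem 2

Let $\theta=\arg\zeta$, $\theta'=\arg\zeta'$, and $v_0=1$. Exactly one of $\gamma_k^P$ and $\gamma_k^Q$ is finite on the leaf lines; call it $\gamma$. We first build a path along which the price turns until it is perpendicular to $\zeta'$, with near equality in the estimates of Lemma 3 and (15).

**Lemma 4:** *There are an integer $n$, complex numbers $Y_0,\dots,Y_n$ with rational components, and positive rationals $M_1,\dots,M_n$ with the following properties. First, $Y_0\in\bar\zeta\,\mathbb R_{\ge0}$ and $Y_n\in\mathbf i\bar\zeta\zeta'\,\mathbb R$. Second, the numbers*
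$$\lambda_j=\operatorname{Re}Y_j-M_j,\qquad \sigma_j=\frac{Y_j-Y_{j-1}-2M_j}{2\lambda_j},\qquad v_j^*=v_{j-1}^*|1-\sigma_j|^2,\qquad v_0^*=1,$$
*satisfy $\lambda_j>0$, $v_j^*>0$, and*
$$M_{j-1}>M_j+\lambda_j|\sigma_j|^2\qquad(2\le j\le n).\tag{16}$$
*Third, $4\Lambda E<(1+\eta)\gamma^2$, where*
$$\Lambda=\sum_{j=1}^n\frac1{(2j-1)v_{j-1}^*},\qquad E=\sum_{j=1}^n(2j-1)v_{j-1}^*|\sigma_j|^2 .$$

*Proof:* All the required inequalities are strict, and rational points are dense in the two sets prescribed for $Y_0$ and $Y_n$. It therefore suffices to ignore rationality.

Choose the endpoints
$$(\phi_1,\phi_n)=\begin{cases}(0,\ \theta'-\theta+\pi/2)&\text{if }\theta'<\theta,\\(-\theta,\ \theta'-\theta-\pi/2)&\text{if }\theta'>\theta.\end{cases}$$
Put $t_1=\tan\phi_1$, $t_n=\tan\phi_n$, and $T=|t_n-t_1|$. In both cases $\gamma=\big|\int_{t_1}^{t_n}(1+t^2)^{-1/2}dt\big|$.

Let $H=\sum_{j=2}^n(2j-1)^{-1}$. Join $t_1$ to $t_n$ by a monotone sequence with steps
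$$h_j:=|t_j-t_{j-1}|=\frac{T}{(2j-1)H}.$$
Set $\phi_j=\arctan t_j$ and $Y_j=e^{\mathbf i\phi_j}$ for $j\ge1$, and $M_j=j^{-1}H^{-3/2}$ for $j\ge2$. The remaining values are as follows.

- If $\theta'<\theta$, take $Y_0=0$ and $M_1=1/2$. Then $\sigma_1=0$.
- If $\theta'>\theta$, take $Y_0=Y_1$ and $M_1=H^{-3/2}$. Then $\sigma_1=O(H^{-3/2})$.

In both cases $Y_0$ and $Y_n$ lie in the prescribed sets.

Let $n\to\infty$, so that $H\to\infty$. The estimates below are uniform in $2\le j\le n$. The numbers $\cos\phi_j$ are bounded away from zero, $M_j=o(h_j)$, and $|Y_j-Y_{j-1}|=(1+o(1))h_j\cos^2\phi_j$. Therefore
$$\lambda_j=(1+o(1))\cos\phi_j,\qquad 2|\sigma_j|=(1+o(1))\,h_j\cos\phi_j .$$
For large $n$, all $\lambda_j$ and $v_j^*$ are thus positive, including those with $j=1$. Inequality (16) also holds, because $M_{j-1}-M_j\ge j^{-2}H^{-3/2}$ while $\lambda_j|\sigma_j|^2=O(j^{-2}H^{-2})$.

The definitions give
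$$\lambda_j|1-\sigma_j|^2=\cos\phi_{j-1}+M_j+\lambda_j|\sigma_j|^2 ,$$
and hence $v_j^*\cos\phi_j=(1+O(M_j))\,v_{j-1}^*\cos\phi_{j-1}$. Since $\sum_{j\ge2}M_j\le2H^{-1/2}$ and $v_1^*\to1$, both $v_j^*$ and $v_{j-1}^*$ equal $(1+o(1))\cos\phi_1/\cos\phi_j$.

The Riemann sum $\sum_{j\ge2}h_j\cos\phi_j$ tends to $\gamma$. Substitution now yields
$$\Lambda=(1+o(1))\frac{H\gamma}{T\cos\phi_1},\qquad E=(1+o(1))\frac{T\gamma\cos\phi_1}{4H}.$$
Thus $4\Lambda E\to\gamma^2$, and every sufficiently large $n$ works. ∎

Fix the data of Lemma 4. They depend only on $\zeta$, $\zeta'$, and $\eta$. An instance of the NP-complete problem PARTITION [13] consists of positive integers $A_k$ with sum $A$, and asks whether some of them add up to $A/2$.

*The instance.* On the path, put
$$S_j^*=\sigma_jv_{j-1}^*/\bar\zeta,\qquad \ell_j^*=|\sigma_j|^2v_{j-1}^*/|\zeta|^2,\qquad \underline v_j=v_j^* .$$
These values satisfy (2) and (3). For each $A_k$, attach a leaf $k$ to bus $n$ with
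$$z_k=\frac{A}{\rho A_k}\,\zeta',\qquad s_k=\Big(-\frac79+\mathbf i\Big)\frac{v_n^*}{\bar z_k},\qquad \underline v_k=v_n^*,$$
where $\rho>0$ is a small rational constant chosen below.

Parametrize $\ell_k$ by $\xi_k=|z_k|^2\ell_k/v_n^*-7/9$. Equation (1) gives $S_k=(\xi_k+\mathbf i)v_n^*/\bar z_k$. When $v_n=v_n^*$, constraint (4) becomes $\xi_k+7/9\ge\xi_k^2+1$, that is,
$$\tfrac13\le\xi_k\le\tfrac23 .$$
Equation (3) holds exactly at the two endpoints. On this interval, $v_k=(16/9-\xi_k)v_n^*\ge\underline v_k$.

Complete $w^*$ by taking $\xi_k=1/2$ for all leaves, and define the loads on the path by (1). Then $w^*$ is feasible for SOCR$(s)$. Put $L^*=L(w^*)$. All these data are rational and computable in polynomial time.

*Proof of (a).* The path has uniform $r/x$, so its tolerances are infinite. On it, $c_j=(2j-1)|\zeta|^2$, so $\Lambda_n(\underline v)=\Lambda$. By (6),
$$v_n^{\rm lin}-\underline v_n=E+\tfrac{23}{9}\,\rho\,v_n^*\,\big\langle n\zeta,\ 1/\bar\zeta'\big\rangle .$$
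For sufficiently small $\rho$, chosen independently of the $A_k$, this is less than $(1+\eta)\gamma^2/(4\Lambda)=(1+\eta)\epsilon_k(\underline v)$.

*Proof of (b) and (c).* On the path, take $y_j=Y_j/\bar\zeta$, $m_j=M_j/|\zeta|^2$, and $\lambda_j$ from Lemma 4. On the leaves, take $y_k=y_n$ and $m_k=\lambda_k=0$. Define $u$ by (10).

Equations (8) and (9) hold on the path by the definitions of $\sigma_j$ and $\lambda_j$. They hold on the leaves because $\langle y_n,\zeta'\rangle=0$. Moreover, $y_0\ge0$, and $u_k=0$ on the leaves. On the path, $u_j>0$ by (16) and $M_n>0$.

Let $w$ be feasible for SOCR$(s)$ with $L(w)\le L^*$. The left side of (11) is then nonpositive, so Lemma 2 shows that $w$ agrees with $w^*$ on the path. In particular $L(w)=L^*$, because the loss is determined by $P_1$. Thus $L^*$ is the optimal value of SOCR$(s)$. Equation (1) at bus $n$ gives
$$\sum_kA_k\xi_k=A/2.\tag{17}$$
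Conversely, any $\xi_k\in[1/3,2/3]$ satisfying (17), together with the values of $w^*$ on the path, give a feasible point with loss $L^*$.

Hence OPF$(s)$ has a feasible point with loss at most $L^*$ if and only if (17) has a solution with every $\xi_k\in\{1/3,2/3\}$. For such $\xi$, equation (17) says that the $A_k$ with $\xi_k=2/3$ add up to $A/2$. This proves (b). With one leaf there is no partition, which proves (c). ∎
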